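\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\DeclareMathOperator{\tr}{tr}
\begin{document}
\title[Random matrices with occasional resampling]{Extreme eigenvalues of sums of independent random matrices with occasional resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Consider a sum, with matrix variance $\sigma^{2}$, of independent Hermitian $n\times n$ random matrices that have known means and covariances and lie within Hilbert--Schmidt distance $1$ of their means. We show that one can redraw each summand at most once, online and with probability at most $\beta$, so that with high probability neither extreme eigenvalue passes the corresponding edge of the free semicircular model by more than $\varepsilon\sigma+O_{\varepsilon}(\beta^{-1}\log n)$. No noncommutativity assumption is needed. In the worst case, neither the leading term nor the order $\beta^{-1}\log n$ can be improved.
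\end{abstract}
\maketitle

\section{Main results}

\begin{theorem}\label{main}
Let $X_{1},\ldots,X_{N}$ be independent Hermitian $n\times n$ random matrices such that each $Z_{k}=X_{k}-\E X_{k}$ has Hilbert--Schmidt norm $|Z_{k}|_{2}\leq 1$. Put
\[M=\sum_{k=1}^{N}\E X_{k},\qquad\eta(G)=\sum_{k=1}^{N}\E Z_{k}GZ_{k},\qquad\sigma^{2}=\|\eta(I)\|,\]
and, with $G$ ranging over the positive definite matrices,
\[\lambda_{\pm}=\pm\inf_{G>0}\lambda_{\max}\big(\pm M+G^{-1}+\eta(G)\big).\]
Let $\beta,\delta\in(0,1]$ and $\ell=\log(n(2+\beta\sigma)/\delta)$. There is a rule that inspects the matrices in order and, having seen only $X_{k}$ and the past, replaces $X_{k}$ with conditional probability at most $\beta$ by an independent copy $X_{k}'$, which must be kept, such that the sum $S$ of the kept matrices satisfies
\[\lambda_{-}-K\Big(\sqrt{\sigma\ell}+\frac{\ell}{\beta}\Big)\leq\lambda_{\min}(S)\leq\lambda_{\max}(S)\leq\lambda_{+}+K\Big(\sqrt{\sigma\ell}+\frac{\ell}{\beta}\Big)\]
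with probability at least $1-\delta$. Here $K$ is a universal constant. The rule depends on the distributions only through their means and covariances.
\end{theorem}

We call a rule of this kind a \emph{$\beta$-rule}. By Lehner's formula \cite{Lehner}, $\lambda_{-}$ and $\lambda_{+}$ are the endpoints of the spectrum of the matrix-valued semicircular element with the same mean and covariance as $\sum X_{k}$. Applying the theorem to the $Z_{k}$ and taking $G=I/\sigma$, we get for every $\varepsilon>0$
\begin{equation}\label{norm}
\|S-M\|\leq(2+\varepsilon)\sigma+K_{\varepsilon}\frac{\log(2n/\delta)}{\beta}
\end{equation}
with probability at least $1-\delta$. Without resampling, the matrix Bernstein inequality \cite{Tropp12} gives the order $\sigma\sqrt{\log n}+\log n$. So when $\sigma\gg\log n$, redrawing a vanishing fraction of the summands replaces the factor $\sqrt{\log n}$ by $2+o(1)$.

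Suppose, for example, that $X_{k}=x_{k}x_{k}^{*}$, where the $x_{k}$ are i.i.d.\ unit vectors with $\E X_{k}=I/n$, and let $\mu=N/n$. By a theorem of Boedihardjo \cite{Boedihardjo} and its equality case, all trace moments of $\sum X_{k}$ are largest when $x_{k}$ is uniform on an orthonormal basis. This commutative example is the process of throwing $N$ balls into $n$ bins, and for $\mu\geq\log n$ it deviates from $\mu I$ by the order $\sqrt{\mu\log n}$. After resampling, (\ref{norm}) gives
\[\|S-\mu I\|\leq(2+o(1))\sqrt{\mu}\qquad\text{when }\sqrt{\mu}\gg\beta^{-1}\log n,\]
for every distribution of this form. More generally, $\|\mu^{-1}S-I\|\leq\varepsilon$ is achieved with $O(n\varepsilon^{-2}+n(\beta\varepsilon)^{-1}\log n)$ samples, in place of Rudelson's $O(n\varepsilon^{-2}\log n)$ \cite{Rudelson}. The next result shows that the leading term is now attained by the uniform distribution on the sphere, and that the commutative example accounts for the second term.

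\begin{theorem}\label{sharp}
Let $n\to\infty$ and $\mu=N/n$, where $N$ and $\beta$ may depend on $n$. A selection means a choice of one of $X_{k},X_{k}'$ for each $k$, made with knowledge of all $2N$ matrices. Each conclusion below holds with probability tending to $1$.
\begin{enumerate}[(i)]
\item Let $X_{k}=x_{k}x_{k}^{*}$ with $x_{k}$ uniform on the unit sphere of $\mathbb{R}^{n}$. If $\mu\to\infty$ and $\mu=o(n/\log n)$, then every selection has $\lambda_{\max}(S)\geq\mu+(2-o(1))\sqrt{\mu}$.
\item Let $X_{k}=x_{k}x_{k}^{*}$ with $x_{k}$ uniform on an orthonormal basis, and fix any $\beta$-rule. If $\mu\geq\log n$, then, with a universal constant $c>0$,
\[\lambda_{\min}(S)\leq\mu-c\min\big(\beta^{-1}\log n,\sqrt{\mu\log n}\big).\]
\item Let $X_{k}$ be diagonal with independent random signs as entries, and let $N=\lfloor n^{1/4}\rfloor$. Then every selection has $\lambda_{\max}(S)\geq\sigma\sqrt{\log n}$.
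\end{enumerate}
\end{theorem}

Thus, for unit vectors and $\log n\leq\mu=o(n/\log n)$, the deviation under the best $\beta$-rule for the worst distribution has the exact order
\[\sqrt{\mu}+\min\big(\beta^{-1}\log n,\sqrt{\mu\log n}\big).\]
Part (iii) shows that the Hilbert--Schmidt norm in Theorem \ref{main} cannot be replaced by the operator norm.

Bandeira, Boedihardjo and van Handel \cite{BBvH} and Brailovskaya and van Handel \cite{BvH} showed that unmodified sums follow the free model when the covariance of the entries has small norm $v^{2}$. Theorem \ref{main} makes no such assumption. The logarithm can also be removed in several problems where all the matrices are seen in advance and their weights or signs are chosen freely \cite{AS,BJM,BSS,MSS}. Online signings of matrices were studied by Zouzias \cite{Zouzias}, whose bound retains the factor $\sqrt{\log n}$, and by Kunisky and Zhang \cite{KZ} under anticoncentration assumptions. For balls and bins, the effect of a second choice was found in \cite{ABKU}, the order $\beta^{-1}\log n$ appears in \cite{PTW}, and the redrawing model is a form of the online thinning of \cite{DFGR}.

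Our rule is a linear feedback modelled on the self-balancing walk of Alweiss, Liu and Sawhney \cite{ALS}. It cuts off the large eigenvalues of the covariance. The idea of doing this before applying a free probability bound comes from Bansal, Jiang and Meka \cite{BJM}. We then pass to a Gaussian matrix $X$ by a comparison of Tropp \cite{Tropp26}. For Gaussian matrices, the estimate of \cite{BBvH} concerns the whole spectrum and has an error of order $\sqrt{v\sigma}(\log n)^{3/4}$, which would give $\log^{2}n$ in (\ref{norm}). To reach the optimal order we prove, in Lemma \ref{gauss}, an exponential form of the edge bound
\[\E\lambda_{\max}(M+X)\leq\lambda_{+}+2v+v\sqrt{8\log n},\]
for which we know no reference. Its proof uses Lehner's formula as a potential. Potentials of this type have been used in recent algorithmic work on matrix discrepancy, and we claim no credit for that idea.

\section{Proofs of the main results}

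Let $\HH$ be the real Hilbert space of Hermitian $n\times n$ matrices with $\langle A,B\rangle=\tr AB$. The covariance of a centered random matrix $Z$ is the operator $\E\langle Z,\cdot\rangle Z$ on $\HH$. For a positive semidefinite operator $\Gamma=\sum_{i}\langle A_{i},\cdot\rangle A_{i}$ on $\HH$, put
\[X_{\Gamma}=\sum_{i}g_{i}A_{i},\qquad\eta_{\Gamma}(G)=\sum_{i}A_{i}GA_{i},\]
\[\lambda(M,\Gamma)=\inf_{G>0}\lambda_{\max}\big(M+G^{-1}+\eta_{\Gamma}(G)\big),\]
where the $g_{i}$ are independent standard Gaussian variables. The map $\eta_{\Gamma}$ is self-adjoint, preserves positivity and depends linearly on $\Gamma$.

\begin{lemma}[Golden--Thompson inequality, \cite{Bhatia}, Section IX.3]\label{GT}
If $A,B\in\HH$, then $\tr e^{A+B}\leq\tr e^{A}e^{B}$.
\end{lemma}

\begin{lemma}[Stahl's theorem, \cite{Stahl}]\label{stahl}
If $A,B\in\HH$, then there is a finite positive measure $\omega$ on $[\lambda_{\min}(B),\lambda_{\max}(B)]$ such that $\tr e^{A+tB}=\int e^{tx}\,d\omega(x)$ for all $t\in\mathbb{R}$.
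\end{lemma}

Differentiating twice in $t$ gives the following.

\begin{lemma}\label{hess}
Let $\theta>0$ and $F(A)=\tr e^{\theta A}$. For $A,B\in\HH$ and $t\in\mathbb{R}$,
\[0\leq F''(A+tB)[B,B]\leq e^{\theta|t|\|B\|}F''(A)[B,B].\]
\end{lemma}

\begin{lemma}\label{scale}
Let $a\geq 1$, $0\leq\Gamma\leq a^{2}C$ and $\|\eta_{C}(I)\|=\sigma^{2}>0$. Then
\[\lambda(M,\Gamma)\leq\lambda(M,C)+2(a-1)\sigma.\]
\end{lemma}
\begin{proof}
Given $G>0$, let $G_{1}=(G^{-1}+(a-1)\sigma I)^{-1}$. Operator convexity of the inverse gives $a^{2}G_{1}\leq G+(a-1)\sigma^{-1}I$. Hence
\[G_{1}^{-1}+\eta_{\Gamma}(G_{1})\leq G_{1}^{-1}+\eta_{C}(a^{2}G_{1})\leq G^{-1}+\eta_{C}(G)+2(a-1)\sigma I.\qedhere\]
\end{proof}

\begin{lemma}\label{gauss}
Let $v,\theta>0$, $M\in\HH$, and let $\Gamma\geq 0$ satisfy $\|\Gamma\|\leq v^{2}$. Then
\[\E\tr e^{\theta(M+X_{\Gamma})}\leq n\exp\big(\theta\lambda(M,\Gamma)+2\theta v+2\theta^{2}v^{2}\big).\]
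\end{lemma}
\begin{proof}
In this proof we write $\eta=\eta_{\Gamma}$. The Gram matrix $(\tr A_{i}A_{j})$ has norm at most $v^{2}$. So for every complex vector $a$ and every linear map $T$ on the complex $n\times n$ matrices,
\begin{equation}\label{gram}
\Big|\sum_{i}a_{i}A_{i}\Big|_{2}\leq v|a|,\qquad\sum_{i}|T(A_{i})|_{2}^{2}\leq v^{2}\sum_{p,q}|T(E_{pq})|_{2}^{2},
\end{equation}
where the $E_{pq}$ are the matrix units. Let $\Lambda(G)=\eta(G)+v^{2}G$. For $t>0$ and $Y\in\HH$, define
\[\Psi_{t}(Y)=\min_{G>0}\tr\exp\big(\theta(Y+G^{-1}+t\Lambda(G))\big).\]
The minimum exists because the trace tends to infinity when $\|G\|$ or $\|G^{-1}\|$ does. Note that $\Psi_{t}(Y)\geq\tr e^{\theta Y}$.

Fix $t$, $Y$ and a minimizer $G$. Let $H=Y+G^{-1}+t\Lambda(G)$ and $\rho=e^{\theta H}$, so that $\tr\rho=\Psi_{t}(Y)$. The derivative with respect to $G$ vanishes, which means that $G^{-1}\rho G^{-1}=t\Lambda(\rho)$. Equivalently,
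\begin{equation}\label{stat}
\rho=tG\Lambda(\rho)G=tG\eta(\rho)G+tv^{2}G\rho G.
\end{equation}
Both terms on the right are positive semidefinite, so
\begin{equation}\label{three}
t\tr G\eta(\rho)G\leq\tr\rho,\qquad tv^{2}G\rho G\leq\rho,\qquad tv^{2}\|G\|^{2}\leq 1.
\end{equation}
The third inequality follows by testing the second on a top eigenvector of $G$.

Let $D=\sum_{i}\epsilon_{i}A_{i}$ with independent random signs $\epsilon_{i}$, and put
\[U=t\Lambda(GDG),\qquad V=t\Lambda(GDGDG)-\Lambda(G).\]
Clearly $\E U=0$. We claim that
\begin{equation}\label{UV}
\E\tr\rho V\leq 0,\qquad\E\tr\rho U^{2}\leq 4v^{2}\tr\rho.
\end{equation}
Since $\E DGD=\eta(G)$, the identity (\ref{stat}) gives
\[\E\tr\rho V=\tr\rho\,\eta(G)-\tr\rho\,\Lambda(G)=-v^{2}\tr\rho G\leq 0.\]
For the second inequality, write $\tr\rho U^{2}=|U\rho^{1/2}|_{2}^{2}$ and $U=tv^{2}GDG+t\eta(GDG)$. By (\ref{three}),
\[\E|tv^{2}GDG\rho^{1/2}|_{2}^{2}=t^{2}v^{4}\tr G\eta(G\rho G)G\leq tv^{2}\tr G\eta(\rho)G\leq v^{2}\tr\rho.\]
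By (\ref{gram}) and the identity $\sum_{p,q}E_{qp}BE_{pq}=(\tr B)I$,
\begin{align*}
\E|\eta(GDG)\rho^{1/2}|_{2}^{2}&\leq v^{2}\sum_{p,q}\tr\big(\rho\,\eta(GE_{qp}G)\,\eta(GE_{pq}G)\big)\\
&=v^{2}\sum_{i,j}\tr(GA_{i}A_{j}G)\,\tr(\rho A_{i}G^{2}A_{j}).
\end{align*}
The first factors in this sum form the Gram matrix of the $A_{i}G$, which has norm at most $v^{2}\|G\|^{2}\leq 1/t$ by (\ref{gram}) and (\ref{three}). The second factors form the Gram matrix of the $GA_{i}\rho^{1/2}$, which has trace $\tr G\eta(\rho)G\leq t^{-1}\tr\rho$. Therefore
\[\E|t\eta(GDG)\rho^{1/2}|_{2}^{2}\leq v^{2}\tr\rho,\]
and the triangle inequality completes the proof of (\ref{UV}).

Now fix $\tau>0$, let $h>0$ be small and suppose that $\tau+h\leq t\leq 1+\tau$. The matrix $D$ is bounded and $\|G\|\leq 1/(v\sqrt{\tau})$, so the required smallness of $h$ and all error terms below are uniform in $Y$ and $t$. To bound $\Psi_{t-h}(Y+\sqrt{h}D)$, we use the positive definite matrix
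\[\widetilde{G}=(G^{-1}-\sqrt{h}D)^{-1}=G+\sqrt{h}\,GDG+h\,GDGDG+O(h^{3/2}).\]
This choice cancels the increment of $Y$:
\[Y+\sqrt{h}D+\widetilde{G}^{-1}+(t-h)\Lambda(\widetilde{G})=H+\sqrt{h}\,U+hV+O(h^{3/2}).\]
By Lemma \ref{GT} and (\ref{UV}),
\begin{align*}
\E\Psi_{t-h}(Y+\sqrt{h}D)&\leq\E\tr\rho\Big(I+\theta\sqrt{h}\,U+\theta hV+\frac{\theta^{2}h}{2}U^{2}\Big)+O(h^{3/2})\tr\rho\\
&\leq\big(1+2\theta^{2}v^{2}h+O(h^{3/2})\big)\Psi_{t}(Y).
\end{align*}
Take $h=1/m$ and apply this $m$ times, with independent copies $D_{1},\ldots,D_{m}$ of $D$. We obtain
\[\E\tr\exp\Big(\theta\Big(M+\frac{D_{1}+\cdots+D_{m}}{\sqrt{m}}\Big)\Big)\leq\big(e^{2\theta^{2}v^{2}}+o(1)\big)\Psi_{1+\tau}(M).\]
Let $m\to\infty$, using the central limit theorem and Fatou's lemma, and then let $\tau\to 0$. It follows that for every $G_{1}>0$,
\[\E\tr e^{\theta(M+X_{\Gamma})}\leq n\exp\big(2\theta^{2}v^{2}+\theta\lambda_{\max}(M+G_{1}^{-1}+\Lambda(G_{1}))\big).\]
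Finally, given any $G_{0}>0$, take $G_{1}=(G_{0}^{-1}+vI)^{-1}$. Then $G_{1}\leq G_{0}$ and $G_{1}\leq v^{-1}I$, so $G_{1}^{-1}+\Lambda(G_{1})\leq G_{0}^{-1}+\eta(G_{0})+2vI$. Taking the infimum over $G_{0}$ finishes the proof.
\end{proof}

The next lemma is a version of the comparison in \cite{Tropp26}. We include a proof of the form that we use.

\begin{lemma}\label{compare}
Let $D_{1},\ldots,D_{N}$ be martingale differences in $\HH$ with $\|D_{k}\|\leq R$. Suppose that the conditional covariance of $D_{k}$ is at most a deterministic operator $\Gamma_{k}$, and let $\Gamma=\sum\Gamma_{k}$. If $0<\theta R\leq\frac{1}{10}$ and $a=1+5\theta R$, then for every $M\in\HH$,
\[\E\tr e^{\theta(M+D_{1}+\cdots+D_{N})}\leq\E\tr e^{\theta(M+aX_{\Gamma})}.\]
\end{lemma}
\begin{proof}
It suffices to treat $N=1$. Indeed, we can then replace $D_{N},\ldots,D_{1}$ in turn by independent Gaussian matrices $aX_{\Gamma_{k}}$, conditioning each time on the past and on the Gaussian matrices already introduced.

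Write $D=D_{1}$ and let $D'$ be a copy of $D$, with $D,D',X_{\Gamma}$ independent. For $0<s<1$, put $B=M+a\sqrt{1-s}\,X_{\Gamma}$ and $Y=B+\sqrt{s}\,D$. With $F$ as in Lemma \ref{hess}, Gaussian integration by parts gives $2\frac{d}{ds}\E F(Y)=p-a^{2}q$, where
\[p=s^{-1/2}\,\E F'(Y)[D],\qquad q=\E\sum_{i}F''(Y)[A_{i},A_{i}].\]
Let $x=\theta R$. Since $\E F'(B)[D]=0$, Lemma \ref{hess} gives
\[p=\E\int_{0}^{1}F''(B+u\sqrt{s}\,D)[D,D]\,du\geq e^{-x}\,\E F''(Y)[D,D].\]
By exchangeability of $D$ and $D'$, and by Lemma \ref{hess} again,
\begin{align*}
2p&=s^{-1/2}\,\E\big(F'(B+\sqrt{s}\,D)-F'(B+\sqrt{s}\,D')\big)[D-D']\\
&\leq e^{2x}\,\E F''(Y)[D-D',D-D']\\
&=e^{2x}\big(\E F''(Y)[D,D]+\E F''(Y)[D',D']\big)\leq e^{3x}p+e^{2x}q.
\end{align*}
In the last line we used that $D'$ is centered, is independent of $(Y,D)$ and has covariance at most $\Gamma$. The function $e^{2x}/(2-e^{3x})$ is convex on $[0,\frac{1}{10}]$, equals $1$ at $0$ and is less than $2$ at $\frac{1}{10}$. So it is at most $1+10x\leq a^{2}$. Hence $p\leq a^{2}q$, and $\E F(Y)$ is nonincreasing in $s$.
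\end{proof}

We now return to the matrices of Theorem \ref{main}. Let $\nu_{k}$ be the law of $Z_{k}$, let $C_{k}$ be its covariance and let $C=\sum C_{k}$. Then $\|C_{k}\|\leq 1$, $\eta=\eta_{C}$ and $\lambda_{\pm}=\pm\lambda(\pm M,C)$. We identify scalars with multiples of the identity operator on $\HH$.

\begin{lemma}\label{rule}
Let $\beta,\delta\in(0,1]$, $\ell\geq\log(n(2+\beta\sigma)/\delta)$ and $L=512\ell/\beta^{2}$. There is a $\beta$-rule, depending only on $\beta$, $L$ and the means and covariances, for which
\[S=M+D_{1}+\cdots+D_{N}+\Delta,\qquad\PP(|\Delta|_{2}>1/\beta)\leq\delta/3.\]
Here the $D_{k}$ are martingale differences with $|D_{k}|_{2}\leq 2$. Their conditional covariances are at most deterministic operators $\Gamma_{k}$ that satisfy
\[\sum_{k}\Gamma_{k}\leq(1+\beta)^{2}C,\qquad\sum_{k}\Gamma_{k}\leq 4L.\]
\end{lemma}
\begin{proof}
Let $\widetilde{Z}_{k}$ be the matrix kept at step $k$ minus $\E X_{k}$, and let $W_{k}=\sum_{j\leq k}\widetilde{Z}_{j}$. For $1\leq k\leq N+1$, put
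\[P_{k}=\Big(L+\sum_{j\geq k}C_{j}\Big)^{-1},\qquad w_{k}=P_{k}W_{k-1}.\]
In particular, $S-M=Lw_{N+1}$. Let $\phi(x)$ be the point of $[-\beta/2,\beta/2]$ nearest to $x$. The rule is to redraw $X_{k}$ with probability
\[\frac{\beta}{2}+\phi(\langle w_{k},Z_{k}\rangle).\]
Given the past, the law of $\widetilde{Z}_{k}$ has the density
\[1-\phi(\langle w_{k},z\rangle)+\int\phi(\langle w_{k},z'\rangle)\,d\nu_{k}(z')\leq 1+\beta\]
with respect to $\nu_{k}$. So its conditional mean is $-C_{k}w_{k}+e_{k}$, where
\begin{equation}\label{ek}
e_{k}=\int\big(\langle w_{k},z\rangle-\phi(\langle w_{k},z\rangle)\big)z\,d\nu_{k}(z).
\end{equation}
Write $\widetilde{Z}_{k}=-C_{k}w_{k}+e_{k}+\xi_{k}$. Then $\xi_{k}$ is a martingale difference with $|\xi_{k}|_{2}\leq 2$ and with conditional covariance at most $(1+\beta)C_{k}$.

Since $1-C_{k}P_{k}=P_{k+1}^{-1}P_{k}$, we have $w_{k+1}=w_{k}+P_{k+1}(\xi_{k}+e_{k})$. Thus
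\begin{equation}\label{wk}
w_{k}=\frac{1}{L}\sum_{j<k}T_{j}(\xi_{j}+e_{j}),\qquad T_{j}=LP_{j+1},
\end{equation}
and each $T_{j}$ is a self-adjoint contraction. The operator $B_{j}=P_{j+1}^{1/2}C_{j}P_{j+1}^{1/2}$ has norm at most $1/L\leq\beta$, so
\[P_{j+1}-P_{j}=P_{j+1}^{1/2}B_{j}(1+B_{j})^{-1}P_{j+1}^{1/2}\geq(1+\beta)^{-1}P_{j+1}C_{j}P_{j+1}.\]
We sum over $j$ and use $L^{2}(P_{N+1}-P_{1})=LC(L+C)^{-1}$. This gives
\begin{equation}\label{cut}
\sum_{j}T_{j}C_{j}T_{j}\leq(1+\beta)C,\qquad\sum_{j}T_{j}C_{j}T_{j}\leq 2L.
\end{equation}
Take $D_{j}=T_{j}\xi_{j}$, $\Gamma_{j}=(1+\beta)T_{j}C_{j}T_{j}$ and $\Delta=\sum_{j}T_{j}e_{j}$. It remains to bound $\Delta$.

Let
\[m_{k}=\frac{1}{L}\sum_{j<k}T_{j}\xi_{j},\qquad b_{k}=\int\Big(|\langle m_{k},z\rangle|-\frac{\beta}{4}\Big)_{+}|z|_{2}\,d\nu_{k}(z).\]
On the event $\sum b_{k}\leq 1/\beta$, we have $|e_{k}|_{2}\leq b_{k}$ for all $k$, and hence $|\Delta|_{2}\leq 1/\beta$. Indeed, suppose that $|e_{j}|_{2}\leq b_{j}$ for $j<k$. Then $|w_{k}-m_{k}|_{2}\leq 1/(\beta L)\leq\beta/4$ by (\ref{wk}). Since $|x-\phi(x)|=(|x|-\beta/2)_{+}$, it follows from (\ref{ek}) that $|e_{k}|_{2}\leq b_{k}$.

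Fix $z\in\HH$ with $s=|z|_{2}\in(0,1]$. The variable $\langle m_{k},z\rangle$ is a sum of martingale differences bounded by $2s/L$. By (\ref{cut}), their conditional variances add up to at most $4s^{2}/L$. Let $u=\beta L/(32s)$. Using $e^{x}\leq 1+x+x^{2}$ for $|x|\leq 1$, we get
\[\E e^{\pm u\langle m_{k},z\rangle}\leq e^{4u^{2}s^{2}/L}=e^{2\ell}.\]
Since $u\beta/4\geq 4\ell$ and $x_{+}\leq e^{ux}/u$,
\[\E\Big(|\langle m_{k},z\rangle|-\frac{\beta}{4}\Big)_{+}\leq\frac{2}{u}e^{-2\ell}=\frac{\beta s}{8\ell}e^{-2\ell}.\]
Also $\sum\E|Z_{k}|_{2}^{2}=\tr\eta(I)\leq n\sigma^{2}$. By Markov's inequality and $\ell\geq\log 2$,
\[\PP\Big(\sum_{k}b_{k}>\frac{1}{\beta}\Big)\leq\frac{n(\beta\sigma)^{2}}{8\ell}e^{-2\ell}\leq\frac{\delta}{3}.\qedhere\]
\end{proof}

When the $X_{k}$ are identically distributed, one can take simply $w_{k}=W_{k-1}/L$, so that the rule needs only $\beta$, $L$ and the mean. In that case (\ref{wk}) holds for each $k$ with $T_{j}=(1-C_{1}/L)^{k-1-j}$, the bounds (\ref{cut}) for the sum over $j<k$ follow from the geometric series, and the rest of the proof is the same.

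\begin{proof}[Proof of Theorem \ref{main}]
We may assume that $\sigma>0$. A $\beta'$-rule with $\beta'\leq\beta$ is also a $\beta$-rule. So we may replace $\beta$ by $\min(\beta,\sqrt{\ell/\sigma})$ while keeping $\ell$ fixed, and it suffices to prove the bounds with the error $4\beta\sigma+K\ell/\beta$.

Use the rule of Lemma \ref{rule}, and apply Lemma \ref{compare} with $R=2$, $\theta=\beta/20$ and $a=1+\beta/2$. The resulting Gaussian matrix has covariance $a^{2}\Gamma$, where
\[a^{2}\Gamma\leq(1+2\beta)^{2}C,\qquad a^{2}\Gamma\leq 9L.\]
By Lemma \ref{gauss} with $v=3\sqrt{L}$ and by Lemma \ref{scale},
\[\E\tr e^{\theta(M+D_{1}+\cdots+D_{N})}\leq n\exp\big(\theta(\lambda_{+}+4\beta\sigma+6\sqrt{L})+18\theta^{2}L\big).\]
By Markov's inequality, with probability at least $1-\delta/3$,
\[\lambda_{\max}(M+D_{1}+\cdots+D_{N})\leq\lambda_{+}+4\beta\sigma+6\sqrt{L}+18\theta L+\frac{\log(3n/\delta)}{\theta}.\]
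Each of the last three terms is at most a universal constant times $\ell/\beta$. The same argument for $-M$ and $-D_{k}$ bounds the smallest eigenvalue. Finally, $\|\Delta\|\leq 1/\beta$ with probability at least $1-\delta/3$, and the theorem follows by a union bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
(i) Write each of the $2N$ unit vectors as $g/|g|$ with $g$ standard Gaussian. Fix $\gamma\in(0,1)$ and one of the $2^{N}$ deterministic selections. Let $B$ be the $n\times N$ matrix of the selected Gaussian vectors, with singular values $s_{i}(B)$. The function
\[f(B)=\sum_{i=1}^{n}\big(s_{i}(B)-\sqrt{N}-(1-\gamma)\sqrt{n}\big)_{+}\]
is $\sqrt{n}$-Lipschitz in the Hilbert--Schmidt norm. By \cite{BY}, the spectral distribution of $(BB^{*}-NI)/(2\sqrt{nN})$ converges to the semicircle law on $[-1,1]$. So the median of $f(B)$ is at least $c_{\gamma}n^{3/2}$ for large $n$, with $c_{\gamma}>0$. Gaussian concentration gives $\PP(f(B)=0)\leq e^{-c_{\gamma}^{2}n^{2}/2}$.

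Since $N=o(n^{2})$, with probability tending to $1$ we have $f(B)>0$ for all selections and $|g|^{2}\leq n+O(\sqrt{n\log n})$ for all $2N$ vectors. On this event,
\[\lambda_{\max}(S)\geq\frac{(\sqrt{\mu}+1-\gamma)^{2}}{1+O(\sqrt{(\log n)/n})}\geq\mu+(2-2\gamma-o(1))\sqrt{\mu},\]
because $\mu=o(n/\log n)$. As $\gamma$ is arbitrary, (i) follows.

(ii) Here $S$ is diagonal. Replacing $\beta$ by $\max(\beta,\sqrt{(\log n)/(32\mu)})$, we may assume that $N_{0}=\lfloor n\log n/(32\beta^{2})\rfloor\leq N$. Put $\mu_{0}=N_{0}/n$ and $d=\beta\mu_{0}$. Then $d\sim(\log n)/(32\beta)$ and $\mu_{0}=o(d^{2})$. It suffices to find a diagonal entry of $S$ that is at most $\mu-d/4$.

We realize the rule with independent uniform variables $U_{k}$ on $[0,1]$, so that a redraw at step $k$ requires $U_{k}\leq\beta$. Let $Y_{j}$ count the occurrences of the $j$th basis vector in the last $N_{0}$ steps, among all first draws and among those second draws for which $U_{k}\leq\beta$. The $j$th entry grows by at most $Y_{j}$ during these steps. The $Y_{j}$ are independent of the earlier history and are negatively associated \cite{DR}. Each is a sum of independent Bernoulli variables, and $\E Y_{j}=\mu_{0}+d$.

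Multiply the parameters of these Bernoulli variables by $(1-\beta)/(1+\beta)$. The new law $Q$ has relative entropy $\mathcal{H}\leq 8\beta^{2}\mu_{0}\leq\frac{1}{4}\log n$ with respect to the old one, by the $\chi^{2}$ bound for each variable. Under $Q$ the mean of $Y_{j}$ is $\mu_{0}-d$. So by Chebyshev's inequality, the event $\mathcal{A}_{j}=\{Y_{j}\leq\mu_{0}-d/2\}$ has $Q(\mathcal{A}_{j})\geq\frac{1}{2}$ for large $n$. The inequality $Q(\mathcal{A}_{j})\log(1/\PP(\mathcal{A}_{j}))\leq\mathcal{H}+\log 2$ now gives $\PP(\mathcal{A}_{j})\geq\frac{1}{4}n^{-1/2}$.

Condition on the first $N-N_{0}$ steps. Let $y_{j}$ be the $j$th entry at that time minus $\mu-\mu_{0}$, so that $\sum y_{j}=0$. Suppose first that $y_{j}\leq d/4$ for at least $n^{2/3}$ indices. By negative association, $\mathcal{A}_{j}$ occurs for one of them with probability at least $1-\exp(-n^{1/6}/4)$, and that entry ends at most at $\mu-d/4$. Otherwise, $\sum y_{j}=0$ forces $y_{j}\leq-3d$ for some $j$ when $n$ is large. By Chebyshev's inequality, $Y_{j}\leq\mu_{0}+2d$ with probability tending to $1$, and then this entry ends at most at $\mu-d$.

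(iii) Here $\sigma^{2}=N$. By the moderate deviation estimate for the binomial distribution, a sum of $N$ independent signs is at least $\sqrt{N\log n}$ with probability $n^{-1/2+o(1)}$. For a fixed selection, the $n$ diagonal entries of $S$ are independent, so all of them stay below this level with probability at most $\exp(-n^{1/2+o(1)})$. A union bound over the $2^{N}$ selections completes the proof.
\end{proof}

\end{document}
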